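# Multi-Period Pandemic Capacity Management beyond Extreme Points: Counterexamples, Hardness, and an Approximation Scheme with Extra Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande, Marla, Scheller-Wolf and Singh (2022) study a provider that divides capacity among an Emergency Department (ED) and two clinics over $n$ periods, with untreated and waiting patients carried forward. Their multi-period theorem states that some optimal plan uses an extreme point of the one-period problem in every period. We show that this is false: all such plans can be worse than the optimum by an unbounded factor, even when given 1% more capacity. We also prove that, with data written in binary, the problem is NP-hard to approximate within any factor $2^{\mathrm{poly}(n)}$, even if only demand and capacity vary over time.

We then replace the theorem with two results. Both assume a linear carryover rule, positive defection rates, and that no more patients worsen in a clinic queue than join it. First, some optimal plan has no more partially efficient queues than capacity-tight periods in every final stretch of the horizon, not counting ED admission of medium-severity patients. Second, a plan within $1+\varepsilon$ of the optimal cost, using at most $1+\varepsilon$ times the capacity, can be found in time polynomial in the input size and $1/\varepsilon$. At most staffing levels the extra capacity is unnecessary.

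## 1. Introduction

A hospital that runs short of capacity in one phase of a pandemic pays for it again in the next. Patients who stayed home come back, and patients left in queues still need care. Deshpande et al. (2022), hereafter DMSS, capture this in a fluid model in which patients choose among facilities and their severities evolve.

DMSS split the one-period problem into sixteen congestion patterns, each with a few extreme points. Their Theorem 5 asserts that these points also suffice for $n$ periods, and they conclude that the multi-period problem is tractable. The resulting enumeration is exponential in $n$.

The model has a feature that works against this conclusion. A facility that meets its demand has no queue, whereas one that falls slightly short fills until patients balk. A very small shortage can therefore create a large carryover. It may pay to divide today's capacity so that a facility just meets its demand tomorrow.

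This leads to our question: what do optimal multi-period plans look like, and how well can they be computed in polynomial time?

### 1.1. Related Literature and Contributions

Three lines of work are relevant.

**Capacity management in a pandemic:** DMSS is the closest work, and we use its model. DMSS also identify the "switching points" behind our counterexample, but their Lemma 5 discards them. D'Aeth et al. (2023) schedule hospital care through weakly coupled dynamic programs. Izady et al. (2026) study facility specialization under static demand allocation. We know of no earlier correction of the DMSS theorem, and of no polynomial-time guarantee for their multi-period problem.

**Fluid control of several patient classes:** Hu et al. (2022) derive an index rule for two classes that deteriorate and improve. Chan et al. (2021) and Talpur and Sarhangian (2026) show that strict priority can fail when staff are reassigned only at review epochs. The value function in the latter paper is convex, while here the cost can jump when a queue becomes congested.

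**Approximation of dynamic programs:** Wu and He (2020) prove hardness for switched linear systems whose dimension is part of the input. Our state has dimension four. Rounding the states of a dynamic program is a classical technique (Ibarra and Kim 1975, Woeginger 2000), as is granting an algorithm extra resources (Kalyanasundaram and Pruhs 2000). McMahan and Zhu (2024) pair inapproximability with a slightly infeasible scheme for tabular Markov decision processes with additive budgets. Our results have that shape, for a model with continuous actions, bilinear constraints and feedback. Turning extra resources into a guarantee at most resource levels is an idea of Young (2002).

Our contributions are the following.

1. On the *validity of extreme points*, we disprove Theorem 5 of DMSS and its two-period case, their Proposition 1. The loss from using extreme points is unbounded (Theorem 1).
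2. On *structure*, we prove a counting property that holds in its place, for all efficiencies except that of the ED for medium-severity patients (Theorem 2).
3. On *hardness*, we show that no polynomial-time algorithm achieves a factor $2^{\mathrm{poly}(n)}$ at the given capacities, unless P = NP (Theorem 3).
4. On *computation*, we give a fully polynomial scheme that loses a factor $1+\varepsilon$ in both cost and capacity (Theorem 4). Outside a small set of staffing levels, it needs no extra capacity (Corollary 2).

The positive results use the assumptions of Section 2 and the linear carryover conventions of Section 3.2. The negative results do not depend on those conventions.

## 2. Modeling Framework

There are four patient classes, $I=\{1,C,N,3\}$: high severity, medium severity with COVID, medium severity without COVID, and low severity. The letter $f$ always ranges over $\{C,N\}$. We write $|\cdot|$ for the sum of a vector's entries.

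Class $C$ has its own Clinic and class $N$ its own NClinic. The ED has a high-priority queue (HPED) for class 1 and a low-priority queue (LPED) for everyone else. A fraction $p$ of medium-severity patients try their clinic first, and the rest try the ED first.

The severity weights are $s_1>s_2>s_3>0$, with $s_C=s_N=s_2$. A patient of severity $i$ accepts a wait of up to $\tau_i=B/(r+s_i)$ at the ED. The acceptable wait at a clinic is $\tau=B/(\phi s_2)$. Here $B>0$ is the reward from service, $r\ge 0$ is the contagion risk, and $\phi\in(0,1]$.

Unserved patients of class $i$ enter a repository of size $H_i$. They retry at rate $\beta_i$, defect at rate $\sigma_i$, and change severity at rates $\delta_{ij}$, where level 0 is death and level 4 is recovery. Classes $C$ and $N$ share their rates. A fraction $\pi$ of those who evolve into medium severity belong to class $C$.

All parameters may change between periods. Throughout we assume

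$$\sigma_i>0\quad\text{and}\quad \delta_{21}\tau\le 1 .$$

A congested clinic that admits flow $\mu$ sends flow $\delta_{21}\tau\mu$ of worsening patients to the ED. The second assumption says that this does not exceed the admitted flow.

## 3. Fluid Model Framework

### 3.1. Fluid Formulations

Let $\alpha_1,\alpha_2,\alpha_3$ be the efficiencies of the ED for the three severities, and let $\alpha_C,\alpha_N$ be those of the clinics. A clinic is either *free*, with $\alpha_f=1$ and no queue, or *congested*, with $\alpha_f\in[0,1]$. It is *closed* if $\alpha_f=0$. The ED is in one of four states.

| State | $\alpha_1$ | $\alpha_2$ | $\alpha_3$ | DMSS combinations |
|---|---|---|---|---|
| E1 | $[0,1]$ | 0 | 0 | 13–16 |
| E2 | 1 | 0 | $[0,1]$ | 9–12 |
| E3 | 1 | $[0,1]$ | 1 | 5–8 |
| E4 | 1 | 1 | 1 | 1–4 |

A *configuration* specifies the three states and the five efficiencies. Allowing a congested queue to have efficiency 1 makes the set of configurations compact. It does not change the optimum (Appendix B.2).

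Let $a\in\mathbb R_+^4$ be the load in a period. Let $A_i$ be the class-$i$ flow that seeks service, and $x_i$ the flow that is served. With clinic service rates $\mu_f$ and LPED flows $y_f$, the balance equations of DMSS read

$$z_i=\alpha_iA_i\qquad(i\in I),\tag{1}$$

$$x_1=z_1,\quad x_3=z_3,\quad x_f=\mu_f+y_f,\quad \mu_f=(1-(1-p)\alpha_2)z_f,\quad y_f=\alpha_2(A_f-pz_f),\tag{2}$$

$$A_i=a_i+\beta_iH_i+\mathbf 1_{\{i=1\}}\delta_{21}Q,\tag{3}$$

$$(m_i+\beta_i)H_i=A_i-x_i+\mathrm{in}_i(H).\tag{4}$$

Here $Q=Q_C+Q_N$, with $Q_f=\tau\mu_f$ at a congested clinic and $Q_f=0$ at a free one. The rates $m_i$ are

$$m_1=\sigma_1+\delta_{10}+\delta_{12},\qquad m_f=\sigma_2+\delta_{21}+\delta_{23},\qquad m_3=\sigma_3+\delta_{32}+\delta_{34}.$$

The evolution inflows are $\mathrm{in}_1=\delta_{21}(H_C+H_N)$, $\mathrm{in}_3=\delta_{23}(H_C+H_N)$ and $(\mathrm{in}_C,\mathrm{in}_N)=(\pi,1-\pi)(\delta_{12}H_1+\delta_{32}H_3)$.

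Note that $A_f-x_f=(1-\alpha_2)(1-\alpha_f)A_f$. Combining (3) and (4) gives

$$m_iH_i=a_i-x_i+\mathrm{in}_i(H)+\mathbf 1_{\{i=1\}}\delta_{21}Q.\tag{5}$$

### 3.2. Mathematical Formulation

The patients left at the end of a period form the buffers

$$b_1=H_1+\tau_1x_1\mathbf 1_{E1},\qquad b_f=H_f+Q_f+\tau_2y_f\mathbf 1_{E3},\qquad b_3=H_3+\tau_3x_3\mathbf 1_{E2}+\omega\tau_2x_3\mathbf 1_{E3},\tag{6}$$

where $\omega\in[0,1]$ is fixed.

Period $k$ has length $t_k>0$, capacity $\Gamma_k>0$ and fresh demand $\lambda^k\in\mathbb R_+^4$. Its load is $a^k=\lambda^k+v^{k-1}$, where $v^0=0$, $v^k=b^k/t_{k+1}$ and $t_{n+1}=1$. Put $c_1=\delta_{10}+s_1\sigma_1$, and $c_i=s_i\sigma_i$ for the other classes. The cost of period $k$ is

$$J_k=t_k\,c\cdot H^k+\mathbf 1_{\{k=n\}}\,s\cdot b^n .$$

A *plan* chooses one configuration per period. It is *feasible* if $|x^k|\le\Gamma_k$ for every $k$. Let $V$ be the least value of $\sum_kJ_k$ over feasible plans. This is the DMSS objective multiplied by the constant $\sum_kt_k$. For computational statements, the data are rational and have total binary length $\ell$.

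**Conventions.** Two details of DMSS admit more than one reading.

- We treat $\pi$ as a parameter of the period. The alternative is to recompute it as $a_C/(a_C+a_N)$.
- In state E3, each medium class carries over a share of the LPED queue equal to its share of the total LPED flow. With $\omega=0$ this follows the text of DMSS, and $\omega=1$ also keeps the queued low-severity patients. Their displayed formula instead divides the entire queue between the two medium classes.

Our choices preserve the linearity that DMSS invoke in their Lemmas 1 and 3. Theorems 2 and 4 use these choices. Theorems 1 and 3 hold under either reading (Appendix B.5).

## 4. Analytical Characterization of a Single Period

We need three facts about one period, all proved in Appendix A. We call the four entries of $v^k$, the capacity used $|x^k|$, and the cost $J_k$ the *outputs* of period $k$.

**Lemma 1.** *For a fixed configuration, (1)–(4) have a unique solution. The vectors $A,H,x,b$ are linear in $a$, with nonnegative coefficients that depend continuously on the efficiencies and rates. One can compute a number $K\ge2$, of bit length $O(\ell)$ and independent of demands and capacities, such that $|v^k|$, $|x^k|$ and $J_k$ are always at most $K|a^k|$.*

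Closing every facility is feasible, so an optimal plan exists by compactness. Also, $|a^k|\le\Lambda K^k$ whenever $\Lambda\ge|\lambda^j|$ for all $j\le k$.

The next lemma shows that any shortage leaves a large buffer. Define

$$d_1=\sigma_1+\delta_{10},\quad d_f=\sigma_2,\quad d_3=\sigma_3+\delta_{34},\quad \chi=\min_i \frac{c_i}{d_i},\quad \kappa=\min\Big\{\tau_1,\tau,\min_i \frac1{m_i}\Big\}.$$

**Lemma 2.**

1. *State E4 with both clinics free has $|x|=|a|$ and $H=b=0$.*
2. *Every configuration has $c\cdot H\ge\chi(|a|-|x|)$.*
3. *If $|x|<|a|$, then $b_i\ge\kappa a_i$ for some class $i$.*

The last lemma isolates $\alpha_2$ as the only source of nonlinearity within a congestion pattern.

**Lemma 3.**

1. *Fix the states and $\alpha_2$. For each other efficiency that the states leave adjustable, replace (1) by $0\le z_i\le A_i$. The resulting system is linear in $(a,A,z,H)$. For $a\ge0$, its solutions are exactly the flows of configurations with those states and that $\alpha_2$.*
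2. *Let $\gamma,\xi\ge0$. In state E3, replace $\alpha_2$ by $\hat\alpha_2\le1$, where $\alpha_2\le\hat\alpha_2\le(1+\gamma)\alpha_2+\xi$. At the same load $a$, each output $o$ becomes at most $(1+\gamma)o+\xi K|a|$.*

## 5. The Multi-Period Problem

### 5.1. The Failure of Extreme Points

Call a configuration *simple* if at most one of its five efficiencies lies in $(0,1)$. Call a plan simple if all its configurations are. Every extreme point that DMSS list for combinations 6–16 is simple, and so is the full-service configuration of Lemma 2(1). Their Theorem 5 therefore implies that some simple plan is optimal.

Consider the following instance. In every period,

$$s=(\tfrac34,\tfrac12,\tfrac14),\quad r=\tfrac14,\quad \phi=1,\quad B=\tfrac54,\quad t_k=10,\quad \sigma_i=\delta_{34}=\tfrac15 .$$

The other $\delta_{ij}$ are zero, and $p$ and the $\beta_i$ are arbitrary. Thus $\tau=\tau_3=5/2$, $\kappa=5/4$ and $\chi=1/8$. For a parameter $L>0$, the demands and capacities are as follows.

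| Period | $(\lambda_1,\lambda_C,\lambda_N,\lambda_3)$ | $\Gamma$ |
|---|---|---|
| 1 | $(0,20,20,20)$ | $16$ |
| 2 | $(0,12,8,15)$ | $16$ |
| 3 | $(L,L,L,L)$ | $4L+15.25$ |
| $4,\dots,n$ | $(L,L,L,L)$ | $4L$ |

**Theorem 1.** *For this instance:*

1. *If $n=2$, then $V=332.5$, while every feasible simple plan costs at least $335$.*
2. *If $n=3$, then $V\le270$, while every feasible simple plan costs at least $5L/16$.*
3. *If $L=1$ and $n\ge4$, then $V\le270$, while every simple plan with $|x^k|\le1.01\,\Gamma_k$ for all $k$ costs at least $(n-3)/10$.*

The proof rests on a bound for the medium-severity carryover $R=(b_C^2+b_N^2)/10$, established in Appendix B.1.

**Lemma 4.** *Suppose periods 1 and 2 have capacity $\Gamma'\in[16,16.16]$. In both periods, every feasible plan has $\alpha_2=0$, $b_1=0$ and $b_3=50$. Moreover, $a_C^2=22-x_C^1/4$ and $a_N^2=18-x_N^1/4$.*

*If period 1 is simple, then $R\ge15.5-5\Gamma'/16$. If $\Gamma'=16$, the minimum of $R$ over all feasible plans is $10$. It is attained by taking $x_C^1=x_N^1=8$ and then giving all capacity to a free NClinic.*

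**Proof of Theorem 1.** By (5), the plan in Lemma 4 has running costs $145$ and $125$. It leaves a total carryover rate of $15$. For $n\ge3$ it can serve everyone from period 3 onward, so $V\le270$.

(1) Let $X_k=x_C^k+x_N^k\le16$, so that $x_3^k\le16-X_k$. By (5) and Lemma 4, the total cost is

$$5(40-X_1)+5\big(40-\tfrac14X_1-X_2\big)+\tfrac54(40-x_3^1-x_3^2)+5R+12.5 .$$

This is at least $422.5-5X_1-3.75X_2+5R\ge282.5+5R$. The plan in Lemma 4 attains the bound with $R=10$. A simple plan has $R\ge10.5$.

(2) A simple plan has $|a^3|\ge4L+15.5>\Gamma_3$. By Lemma 2(3), its terminal cost is at least $s_3\kappa L=5L/16$.

(3) Now $R\ge10.45$, so $|a^3|\ge19.45>1.01\,\Gamma_3$. Lemma 2(3) gives $|a^4|\ge4.125>4.04$. By induction, $|a^k|\ge4.125$ for all $k\ge4$. By Lemma 2(2), each such period costs at least $10\cdot\frac18\cdot0.085>0.1$. ∎

The zero evolution rates are inessential. Appendix B.1 shows that the ratio in part (2) remains unbounded when they are small and positive.

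### 5.2. Solution Characteristics

The good plan above has two partially efficient clinics in period 1. In period 2 it uses all its capacity with no partially efficient queue. This exchange is the general rule.

Let $N_k$ be the number of the efficiencies $\alpha_1,\alpha_3,\alpha_C,\alpha_N$ that lie in $(0,1)$ in period $k$. Call period $k$ *tight* if $|x^k|=\Gamma_k$.

**Theorem 2.** *Some optimal plan satisfies*

$$\sum_{j=k}^nN_j\le\#\{j\ge k:\ j\text{ is tight}\}\qquad\text{for every }k.\tag{7}$$

*In this plan, each period $k$ is followed by at least $N_k-1$ tight periods $j$ with $N_j=0$.*

**Proof of Theorem 2.** We fix the states and the values of $\alpha_2$ of an optimal plan, and choose an optimal vertex of the resulting linear program over the whole horizon. If (7) failed, this vertex could be perturbed in two opposite directions without changing the periods before $k$. Appendix B.2 gives the details. The second claim follows by subtracting the number of tight periods from both sides of (7). ∎

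The bound is attained in Theorem 1(1), where $(N_1,N_2)=(2,0)$. Theorem 2 also gives a setting in which simple plans do suffice.

**Corollary 1.** *Suppose that in every period $\lambda_1^k+\lambda_3^k>\Gamma_k$, and no configuration with all efficiencies in $\{0,1\}$ uses exactly $\Gamma_k$ at load $\lambda^k$. If all periods are sufficiently long, some simple plan is optimal.*

**Proof of Corollary 1.** The first condition forces $\alpha_2=0$. The coefficients of $b$ do not depend on the period lengths. Hence $a^k\to\lambda^k$ uniformly over plans as $\min_kt_k\to\infty$. There are finitely many configurations with efficiencies in $\{0,1\}$, so eventually no tight period has $N_k=0$. Theorem 2 then gives $N_k\le1$ for all $k$. ∎

### 5.3. Computational Hardness

**Theorem 3.** *There is a fixed choice of all parameters other than demands and capacities, the same in every period, with the following property. For every polynomial $q$, it is NP-hard to approximate $V$ within a factor $2^{q(n)}$. The same holds for the least cost of a feasible simple plan.*

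We use $s,r,\phi$ from Section 5.1, any fixed $p,\pi,\beta_i$, and

$$B=\tfrac52,\quad t_k=5,\quad \sigma_i=\delta_{10}=\tfrac15,\quad \delta_{21}=\delta_{23}=\tfrac1{10},\quad \delta_{34}=\tfrac35,\quad \delta_{12}=\delta_{32}=0.\tag{8}$$

Then $\tau_1=5/2$, $\tau=\tau_3=5$ and $\kappa=5/4$.

The reduction is from PARTITION, which asks whether positive integers $w_1,\dots,w_\nu$ can be divided into two sets of equal sum. This problem is NP-complete (Karp 1972). Appendix B.3 proves the following lemma.

**Lemma 5.** *Given $w_1,\dots,w_\nu$, one can construct in polynomial time a number $\bar v>0$ and demands and capacities for $3\nu+1$ periods with parameters (8), such that a feasible plan with $|b^{3\nu+1}|/5\le\bar v$ exists if and only if a partition exists. In that case the plan can have all efficiencies in $\{0,1\}$.*

**Proof of Theorem 3.** We may assume that $q$ takes positive integer values. Let $n=3\nu+2$, let $\Lambda=\max_{k<n}|\lambda^k|$, and put

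$$J_0=n\Lambda K^n,\qquad L=4\cdot2^{q(n)}J_0 .$$

Append a last period with demand $(L,L,L,L)$ and capacity $4L+\bar v$. All numbers have polynomial bit length.

If a partition exists, a simple plan serves everyone in the last period. By Lemma 1 it costs at most $J_0$.

Otherwise every feasible plan has $|a^n|>\Gamma_n$. By Lemma 2(3), it costs at least $5L/16>2^{q(n)}J_0$. ∎

### 5.4. Computational Tractability

The hardness disappears once capacity may be exceeded slightly.

**Theorem 4.** *For every $\varepsilon\in(0,1]$, one can compute in time polynomial in $\ell$ and $1/\varepsilon$ a plan with*

$$\sum_kJ_k\le(1+\varepsilon)V\qquad\text{and}\qquad|x^k|\le(1+\varepsilon)\Gamma_k\ \text{ for all }k .$$

Here $V$ is the optimum over all feasible plans at the original capacities. The parameters may vary from period to period, and carryovers need not decay. By Theorem 1(3), no method restricted to simple plans has this guarantee for $\varepsilon\le0.01$.

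**Proof of Theorem 4.** We may assume that $1/\varepsilon$ is an integer. If $|\lambda^k|\le\Gamma_k$ for all $k$, serving everyone costs zero. Otherwise choose a period with $|\lambda^k|>\Gamma_k$. Lemma 2(2), applied to that period, gives

$$V\ge V_0:=t_k\chi(|\lambda^k|-\Gamma_k)>0 .$$

*The grid.* Set

$$\gamma=\frac{\varepsilon}{8n},\quad U=K^n\max\{1,\max_k|\lambda^k|\},\quad \Delta=\frac{\varepsilon}{2n}\min\{1,V_0,\min_k\Gamma_k\},\quad \xi=\frac{\Delta}{U(2K)^{n+2}} .$$

Let $\mathcal G$ consist of $\xi,\ \xi(1+\gamma),\ \xi(1+\gamma)^2,\dots$, up to the first term that is at least $3KU$.

*The network.* Layer 0 has the single node $u=0$. Each of layers $1,\dots,n-1$ has node set $\mathcal G^4$. Layer $n$ is a sink. The arc from $u$ in layer $k-1$ to $u'$ in layer $k$ has length equal to the least $J_k$, at load $\lambda^k+u$, over configurations such that:

- $|x^k|\le(1+\varepsilon)\Gamma_k$;
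- $v^k\le u'$, if $k<n$;
- $\alpha_2\in\{\min(1,g):g\in\mathcal G\}$, if the ED is in state E3.

The arc is absent if there is no such configuration. The algorithm returns the minimizing configurations along a shortest path. Appendix B.4 proves the following.

**Lemma 6.** *The network has a path from layer 0 to the sink of length at most $(1+\varepsilon)V$.*

*Correctness.* Let $u^k$ be the nodes on the returned path. By Lemma 1 and induction, the true loads of the returned plan satisfy $a^k\le\lambda^k+u^{k-1}$. Its capacities and costs are therefore at most those recorded on the arcs.

*Running time.* The grid has $M=O\big(n\varepsilon^{-1}(n\ell+\log(1/\varepsilon))\big)$ points, each of polynomial bit length. By Lemma 3(1), all arc lengths are found by solving $O(nM^9)$ linear programs of constant dimension. The service rates then follow from $n$ linear systems. ∎

Now let $V(\rho)$ be the optimum when every capacity is multiplied by a staffing level $\rho$.

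**Corollary 2.** *Fix an instance and rational $\varepsilon,\eta\in(0,1]$. There is a union of polynomially many intervals, of total length at most $\eta$, with the following property. For every rational $\rho\in[1,2]$ outside it, one can compute a plan that respects the capacities $\rho\Gamma_k$ and costs at most $(1+\varepsilon)V(\rho)$. The time is polynomial in the input length, $1/\varepsilon$ and $1/\eta$.*

**Proof of Corollary 2.** Let period $k$ attain $\rho_0=\max_j|\lambda^j|/\Gamma_j$. For $\rho\ge\rho_0$, serve everyone.

On $[1/2,\rho_0-\eta/2]$, the function $V$ is nonincreasing. By Lemmas 1 and 2, it lies between $t_k\chi\eta\Gamma_k/2$ and $nKU$. This range therefore splits into at most $M'$ intervals on each of which $V$ varies by a factor of at most $1+\varepsilon/3$. The number $M'\ge1$ is polynomially bounded and computable from these two bounds.

Put $\varepsilon'=\min\{\varepsilon/3,\eta/(4M')\}$. Exclude $[\rho_0-\eta/2,\rho_0]$, and exclude $[l,l+2\varepsilon']$ for the left endpoint $l$ of each interval. The excluded length is at most $\eta$.

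For any remaining $\rho<\rho_0$ in $[1,2]$, the points $\rho$ and $\rho/(1+\varepsilon')$ lie in the same interval. Apply Theorem 4 at level $\rho/(1+\varepsilon')$ with accuracy $\varepsilon'$. The plan respects $\rho\Gamma_k$ and costs at most $(1+\varepsilon/3)^2V(\rho)\le(1+\varepsilon)V(\rho)$. ∎

## 6. Numerical Results and Insights

The table compares three plans for the two-period instance of Section 5.1. All entries are exact.

| $(x_C^1,x_N^1)$ | $(a_C^2,a_N^2)$ | $(x_C^2,x_N^2)$ | Running cost | Final clinic queue | Total cost |
|---|---|---|---|---|---|
| $(16,0)$ | $(18,18)$ | $(16,0)$ | 270 | 40 | 352.5 |
| $(0,16)$ | $(22,14)$ | $(2,14)$ | 270 | 5 | 335 |
| $(8,8)$ | $(20,16)$ | $(0,16)$ | 270 | 0 | **332.5** |

**The value of splitting capacity:** The three plans treat the same number of patients and lose the same number. They differ in where service takes place. The first does too little to prepare the NClinic, which stays congested. The second does too much, so its spare capacity in period 2 goes to a congested Clinic and creates a queue. The third prepares the NClinic exactly.

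**The persistence of small errors:** Over two periods, the best simple plan loses less than 1%. Theorem 1(3) shows that its small extra queue can keep the system congested in every later period. A small gap on a short horizon thus says little about a long one.

## 7. Conclusions and Extensions

Extreme points of the one-period problem do not solve the multi-period problem, and approximating the optimum at fixed capacities is NP-hard. Under the assumptions of Sections 2 and 3, the counting property (7) replaces the extreme-point property. Near-optimal plans can be computed in polynomial time with slightly more capacity, and at most staffing levels with none.

Several questions remain. The polynomial in Theorem 4 has high degree, so a practical method would need further pruning. The hardness proof uses large numbers and does not establish strong NP-hardness. We do not know whether $\alpha_2$ can be included in (7), or whether Theorem 4 extends to the nonlinear readings in Section 3.2.

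## Appendix A. Proofs for a Single Period

**Proof of Lemma 1.** Put $O_i=(m_i+\beta_i)H_i$. Equations (1)–(4) take the form

$$(A,O)=(a,0)+P(A,O)$$

for a nonnegative $8\times8$ matrix $P$. Its columns are as follows.

- For $i\in\{1,3\}$, column $A_i$ has the single entry $1-\alpha_i$, in row $O_i$.
- Column $A_f$ has the entry $(1-\alpha_2)(1-\alpha_f)$ in row $O_f$. If the clinic is congested, it also has the entry $\delta_{21}\tau(1-(1-p)\alpha_2)\alpha_f$ in row $A_1$. The sum is at most 1, because $\delta_{21}\tau\le1$.
- Column $O_i$ sums to $1-d_i/(m_i+\beta_i)<1$.

Multiplication by $P$ never increases total mass. Any surviving mass reaches an $O$-coordinate within two steps, and then loses a positive fraction. Hence every column of $P^3$ sums to less than 1.

It follows that $(\mathrm{Id}-P)^{-1}=\sum_{j\ge0}P^j$ exists, is nonnegative, and is continuous and entrywise nondecreasing in $P$. This proves the first two claims.

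Summing (5) over the classes gives

$$d\cdot H=|a|-|x|+\delta_{21}Q.\tag{9}$$

We have $\delta_{21}Q\le\mu_C+\mu_N\le\min\{|x|,A_C+A_N\}$. Thus (9) gives $|H|\le|a|/\sigma_{\min}$, and (3) gives

$$|x|\le|A|\le K_0|a|,\qquad K_0=2(1+\beta_{\max}/\sigma_{\min}).$$

Also, $|b|\le|H|+\tau_{\max}|x|$. Taking extrema over all periods, classes and facilities, we may use

$$K=\big(2+s_{\max}+t_{\max}c_{\max}+1/t_{\min}\big)\big(1/\sigma_{\min}+K_0(1+\tau_{\max})\big).\qquad∎$$

**Proof of Lemma 2.** Part (1) follows by substitution, and part (2) follows from (9).

For part (3), suppose that $x=A$. Summing (4) gives $\sum_i(d_i+\beta_i)H_i=0$, so $H=0$. Then (9) gives $|x|\ge|a|$, a contradiction. Hence $x_i<A_i$ for some class $i$.

If $i=1$, the ED is in state E1. If $i=3$, either the ED is in state E2 or $x_3=0$. If $i=f$, the clinic is congested, and either the ED is in state E3 or $y_f=0$. In each case, (6) gives $b_i\ge H_i+\kappa x_i$. By (5), $H_i\ge\kappa(a_i-x_i)^+$. Therefore $b_i\ge\kappa a_i$. ∎

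**Proof of Lemma 3.** (1) With $\alpha_2$ fixed, (2)–(4) and (6) are linear. From a solution, recover each adjustable efficiency as $z_i/A_i$, or as 0 if $A_i=0$. The converse holds because $A\ge0$ by Lemma 1.

(2) Raising $\alpha_2$ does not increase any entry of $P$. Hence $A,H,x_1,x_3,\mu_f$ and $Q_f$ do not increase. The remaining flows satisfy

$$\hat y_f=\hat\alpha_2(1-p\alpha_f)\hat A_f\le(1+\gamma)y_f+\xi A_f .$$

Substitute this into the outputs, and use $|A|\le K_0|a|$ and the definition of $K$. ∎

## Appendix B. Proofs for the Multi-Period Problem

### B.1. Proof of Lemma 4

Class 1 is empty in the first two periods.

Suppose $a_3=20$. Since $20>\Gamma'$, we have $\alpha_3<1$, and hence $\alpha_2=0$. By (5) and (6),

$$b_3/10=(20-x_3)/4+x_3/4=5 .$$

This applies to period 1, and therefore also to period 2, where $a_3=15+5$.

When $\alpha_2=0$, a free clinic has $x_f=a_f$ and $b_f=0$. A congested clinic has $b_f/10=a_f/2-x_f/4$. Both clinics have efficiency below 1 in period 1, which gives the stated loads in period 2. Since $a_C^2\ge17.96>\Gamma'$, the Clinic is congested in period 2.

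If the NClinic is also congested in period 2, then

$$R\ge\tfrac12(40-\Gamma'/4)-\Gamma'/4>13 .$$

This exceeds both claimed bounds.

If the NClinic is free, then $a_N^2\le\Gamma'$, so $x_N^1\ge4(18-\Gamma')>0$. Moreover,

$$R\ge\frac{a_C^2}{2}-\frac{\Gamma'-a_N^2}{4}=15.5-\frac{\Gamma'}4-\frac{x_C^1}{8}-\frac{x_N^1}{16}.$$

A simple first period must then have $x_C^1=0$, which gives $R\ge15.5-5\Gamma'/16$.

For a general plan with $\Gamma'=16$, we have $x_N^1\ge8$ and $x_C^1\le16-x_N^1$. Hence $R\ge9.5+x_N^1/16\ge10$, with equality for the stated plan. ∎

**Positive evolution rates.** Take $(x_C^1,x_N^1)=(7.4,8.4)$, and serve only at a free NClinic in period 2. This plan has slack in both capacity constraints, and $|v^2|=15.075<15.25$. By Lemma 1, its configurations keep these strict inequalities when the zero rates become small and positive.

For small enough rates, no feasible simple plan has $|v^2|\le15.25$. Otherwise, since the simple configurations form a compact set, a limit as the rates tend to zero would contradict Lemma 4.

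Neither statement involves $L$. The argument for Theorem 1(2) therefore still gives an unbounded ratio.

### B.2. Details of the Proof of Theorem 2

Among optimal plans, choose one that maximizes the sum, over all periods, of the ED state's index and the number of free clinics.

No optimal plan with these states has a congested queue whose adjustable efficiency equals 1. If it did, we could declare that clinic free, or move the ED to its next state, keeping all efficiencies. This increases no entry of $P$, and it increases no buffer because $\omega\tau_2\le\tau_3$. By Lemma 1, the plan would remain feasible and optimal, contradicting our choice. In particular, the closed intervals of Section 3.1 do not change the optimum.

Fix these states and the values of $\alpha_2$. By Lemmas 1 and 3(1), the vectors $(a^j,A^j,z^j,H^j)_{j\le n}$ of the corresponding feasible plans form a polytope. The cost is linear on it. Choose an optimal vertex, and recover its efficiencies $\alpha$ as in Lemma 3(1).

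Suppose (7) fails at $k$. Let $\mathcal F$ be the set of pairs $(j,i)$ with $j\ge k$ and $0<z_i^j<A_i^j$. It has $\sum_{j\ge k}N_j$ elements. For these pairs, replace (1) by

$$z_i^j=\alpha_i^jA_i^j+\zeta_i^j ,$$

and keep (1) for all other pairs.

Each period's system has the same invertible matrix as before. Thus all variables are affine in $\zeta\in\mathbb R^{\mathcal F}$, and periods before $k$ are unaffected. There are fewer tight periods $j\ge k$ than coordinates of $\zeta$. Hence some $\zeta\ne0$ leaves $|x^j|$ unchanged in all of them.

Scale $\zeta$ so that, for both $\zeta$ and $-\zeta$, the slack capacity constraints still hold and $0<z_i^j<A_i^j$ on $\mathcal F$. Each perturbed point solves (1)–(4) with efficiencies $z_i^j/A_i^j$ on $\mathcal F$ and the old efficiencies elsewhere. By Lemma 1, applied period by period, it is the nonnegative flow of a feasible plan.

The two perturbed points are distinct, because $\zeta$ can be read off from $(z,A)$. Their midpoint is the vertex, a contradiction. ∎

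### B.3. Proof of Lemma 5

Write $v=b/5$ and $h_f=H_f/5$. Put $v_2=v_C+v_N$ and $h_2=h_C+h_N$.

*Dynamics.* Under (8), when $\alpha_2=0$, equations (5) and (6) give the following.

- A free clinic has $x_f=a_f$ and $v_f=h_f=0$.
- A congested clinic has $v_f=(a_f+x_f)/2$ and $h_f=(a_f-x_f)/2$.
- In state E1, $v_1=a_1/2+v_2/4$ and $v_3=a_3/4+h_2/8$.
- In state E2, $v_3\ge a_3/4$.

Let $T=3\nu$. In each period $k\le T$, set $\lambda_1^k=\Gamma_k+1$ and $\lambda_3^k=0$. This forces state E1. Consequently,

$$v_1^T=C_0+2^{-T}F/4,\qquad v_3^T=4^{-T}G/8,\tag{10}$$

where

$$F=\sum_{k\le T}2^kv_2^k,\qquad G=\sum_{k\le T}4^kh_2^k,\qquad C_0=\sum_{k\le T}2^{k-T-1}\lambda_1^k .$$

The constant $C_0$ does not depend on the plan.

*One block per integer.* Let $\theta=2^{T+1}$. For the integer $w_j$, put $k=3j-2$ and

$$D=\frac{4w_j}{2^k}+\frac{2\theta w_j}{4^k},\qquad Z=D-\frac{w_j}{2^k}.$$

Thus $0<Z<D$. The block has the following data.

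| Period | $\lambda_C$ | $\lambda_N$ | $\Gamma$ |
|---|---|---|---|
| $k$ | $2D$ | $D$ | $2D$ |
| $k+1$ | $0$ | $Z$ | $Z$ |
| $k+2$ | $0$ | $0$ | $D$ |

If no medium-severity patients are carried into the block, two patterns are feasible. Both make the two clinics free in period $k+2$, and both have $h_2=v_2$ throughout.

- *Pattern 0* has the Clinic free and the NClinic closed in periods $k$ and $k+1$. Its values of $v_2$ are $(D/2,\ Z/2+D/4,\ 0)$.
- *Pattern 1* has the NClinic free and the Clinic closed in those periods. Its values of $v_2$ are $(D,\ D/2,\ 0)$.

Changing Pattern 0 to Pattern 1 changes $F$ by $2^k(D-Z)=w_j$. It changes $G$ by $4^k(3D/2-2Z)=-\theta w_j$. The two patterns therefore contribute equally to $\Phi=\theta F+G$.

*The patterns minimize $\Phi$.* Put $W_k=\theta2^k+4^k$. In period $k$, a free clinic contributes zero to $\Phi$. A congested clinic contributes

$$\tfrac12W_ka_f+\tfrac12(\theta2^k-4^k)x_f\ \ge\ \tfrac12W_ka_f ,$$

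with equality only if $x_f=0$. It also leaves $v_f\ge a_f/2$.

Consider any feasible plan, and a block starting at $k$. There are two cases.

- The NClinic is congested in period $k$. Then $a_N^{k+1}\ge Z+D/2>Z$, so it is congested in period $k+1$ as well. The block contributes at least $W_kD/2+W_{k+1}(Z/2+D/4)$, which is the value of Pattern 0.
- The NClinic is free in period $k$. It uses at least $D$, so the Clinic is congested. Then $a_C^{k+1}\ge D>Z$, so the Clinic is congested again. The block contributes at least $W_kD+W_{k+1}D/2$, which is the value of Pattern 1.

In either case, equality requires the two congested terms to have $x_f=0$ and the least possible loads. It also requires all other terms in the block to vanish. The sequences $v_2$ and $h_2$ are then those of the corresponding pattern.

Let $F_0$ and $G_0$ be the values of $F$ and $G$ when every block uses Pattern 0. We have shown that $\Phi\ge\theta F_0+G_0$. Equality implies

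$$F=F_0+\sum_{j\in S}w_j,\qquad G=G_0-\theta\sum_{j\in S}w_j\tag{11}$$

for some set $S$ of blocks. Every set $S$ is attainable.

*Two thresholds.* Let $\bar w=\frac12\sum_jw_j$. Define $\bar v_1$ and $\bar v_3$ by substituting $F=F_0+\bar w$ and $G=G_0-\theta\bar w$ in (10). Both are positive, since $G_0-2\theta\bar w\ge0$ is the value of $G$ when every block uses Pattern 1.

Suppose a plan has $v_1^T\le\bar v_1$ and $v_3^T\le\bar v_3$. Then $\Phi\le\theta F_0+G_0$, so (11) holds. The two inequalities then force $\sum_{j\in S}w_j=\bar w$. Conversely, a partition attains both thresholds exactly, with $v_C^T=v_N^T=0$.

*The testing period.* In period $T+1$, set

$$\Gamma=\bar v_1+\bar v_3,\qquad\lambda=(\bar v_3,\,0,\,0,\,\Gamma+1),\qquad\bar v=(\Gamma+1+\bar v_3)/4 .$$

Since $\lambda_3>\Gamma$, the ED is in state E1 or E2. Hence $v_3^{T+1}\ge(\Gamma+1+v_3^T)/4$.

Suppose $|v^{T+1}|\le\bar v$. Then $v_3^T\le\bar v_3$ and $v_1^{T+1}\le\bar v_3/4$. State E1 would give $v_1^{T+1}\ge\bar v_3/2$, so the state is E2. Thus

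$$\bar v_3+v_1^T=a_1\le x_1\le\Gamma ,$$

which gives $v_1^T\le\bar v_1$. A partition therefore exists.

Conversely, given a partition, follow its patterns and then use state E2 with $\alpha_3=0$ and free clinics. This uses capacity exactly $\Gamma$ and leaves $v^{T+1}=(0,0,0,\bar v)$. With $\alpha_1=0$ in the first $T$ periods, all efficiencies are 0 or 1. All data have polynomial bit length. ∎

### B.4. Proof of Lemma 6

Take an optimal plan, with loads $a^k$ and carryovers $v^k$. Then $|a^k|\le U$.

In each period with state E3, round $\alpha_2$ up to $\{\min(1,g):g\in\mathcal G\}$. Keep all other efficiencies and states. Starting from $u^0=0$, apply the rounded configuration to the load $\hat a^k=\lambda^k+u^{k-1}$. Round each entry of its carryover up to $\mathcal G$ to obtain $u^k$.

Rounding a number $y\in[0,3KU]$ gives at most $(1+\gamma)y+\xi$. Also,

$$(1+\gamma)^{2n}\le \exp(\varepsilon/4)\le1+\varepsilon/2\le2 .$$

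We show by induction that

$$\hat a^k\le(1+\gamma)^{2k-2}a^k+e^k,\qquad e^k\ge0,\qquad |e^k|\le10\,\xi KU\sum_{j=0}^{k-2}(2K)^j .\tag{12}$$

This holds for $k=1$ with $e^1=0$. Suppose it holds for $k$. Then $|e^k|\le5\xi U(2K)^n\le\Delta\le1$, so $|\hat a^k|\le3U$. By Lemma 1, the carryover is within the range of the grid.

Let $o$ be an output of the optimal plan in period $k$. Let $\hat o(\cdot)$ be the corresponding linear function for the rounded configuration. Lemmas 1 and 3(2) give

$$\hat o(\hat a^k)\le(1+\gamma)^{2k-2}\big[(1+\gamma)o+\xi KU\big]+\hat o(e^k).\tag{13}$$

Apply (13) to the four carryover entries and round up. This gives $u^k\le(1+\gamma)^{2k}v^k+e^{k+1}$ for some $e^{k+1}\ge0$ with

$$|e^{k+1}|\le8\xi KU+2K|e^k|+4\xi\le2K|e^k|+10\,\xi KU .$$

Adding $\lambda^{k+1}$ proves (12) for $k+1$.

Finally, apply (13) to capacity and cost. Each is at most

$$(1+\varepsilon/2)\,o+2\xi KU+5\xi KU(2K)^n\le(1+\varepsilon/2)\,o+\Delta .$$

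Since $\Delta\le\varepsilon\Gamma_k/2$, the nodes $u^k$ form a path to the sink. Its length is at most $(1+\varepsilon/2)V+n\Delta\le(1+\varepsilon)V$. ∎

### B.5. The Alternative Readings

The instances in Theorems 1 and 3 have $\delta_{12}=\delta_{32}=0$, so $\pi$ plays no role in their equations.

State E3 is infeasible in them except in the periods with demand $(L,L,L,L)$. In those periods the proofs use only Lemma 2. Its proof needs only that the buffers are nonnegative and that, in state E3, $b_f\ge H_f+Q_f+\tau_2y_f$. Both facts remain true when the whole LPED queue is divided between the medium classes in proportion to their flows. Theorems 1 and 3 therefore hold under either reading of each convention.
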